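# Minimax Completeness of Linear Smoothers under Martingale-Difference Errors of Given Variance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose regression errors are known only to be martingale differences with a given unconditional variance. We estimate a linear functional of the regression function under squared error, over the multiples $C\mathcal G$ of a symmetric convex class. We prove that, at every sample size, any estimator is matched or beaten in maximum risk by one linear estimator, simultaneously for all $C\ge0$. For Fan's class and regular designs, a local-linear estimator with non-random bandwidth does this asymptotically. In this error model Fan's efficiency bound $0.896^2$ becomes exactly 1, and we obtain in closed form the cost of reducing variance at the zero function. The least favourable errors for these exact results are not stationary. For average squared error and equispaced design we also find the minimax rate over total variation balls and $L_q$-Sobolev balls, $1\le q<2$, for martingale differences with $p\ge2$ bounded moments. Here stationary ergodic errors are least favourable. Linear smoothers attain the rate when $p=2$, and residual-dependent thresholds attain it for every finite $p\ge2$. For total variation it is $n^{-2/3}+n^{-1+1/p}$.

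**Key words and phrases:** Adaptation, bandwidth, local linear regression, martingale, minimax efficiency, superefficiency.

## 1. Introduction

There are several ways of outperforming a linear smoother when the errors are independent. Sacks and Strawderman (1982) lowered its maximum risk by nonlinear modifications. For Normal errors the room for such gains is limited (Ibragimov and Khas'minskii (1985), Donoho and Liu (1991), Donoho (1994)). In particular, Fan (1993) showed that the local-linear estimator has minimax efficiency at least $0.896^2$. Larger gains come from adapting to unknown smoothness (Lepskii (1990), Brown and Low (1996)) or to spatial inhomogeneity (Donoho and Johnstone (1998)). Recently Young, Shah and Samworth (2026) have improved on local polynomials by adapting to the error law. Li and Neykov (2026) have obtained Normal-theory rates over general bounded star-shaped classes under a conditional variance bound. Both papers assume independent observations.

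Cheng and Hall (2002) let each observation's bandwidth depend on its residual. For independent symmetric errors this lowers variance, by 24% in the Normal case, and leaves first-order bias unchanged. They pointed out that the gain holds for individual functions and not uniformly over Fan's class. Their work raises three questions. How much can any nonlinear rule gain uniformly? What does a gain at one function cost elsewhere? How much do the answers owe to independence?

We answer the first two exactly when independence is replaced by the assumption usual in time series regression, that the errors are martingale differences with variance $\sigma^2$. Nothing can be gained uniformly, and the cheapest way to gain at the zero function is to oversmooth. Both facts follow from Theorem 2.1: regarded as a function of the smoothness bound, the maximum risk of an arbitrary estimator lies everywhere on or above that of some linear estimator. This covers data-driven bandwidths, pre-tests and error-dependent rules. Linear estimators have the same risk in this model as under independence, so it is only their competitors that suffer.

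We also show that the advantage of spatially adaptive methods in convergence rate disappears, even for stationary errors. It returns gradually as more moments are assumed, and an error-dependent rule then attains the optimal rate.

Some of our tools are old. Two-valued responses were used as least favourable laws by Hodges and Lehmann (1950), and the reduction of linear minimax problems to one dimension is due to the authors cited above. For merely uncorrelated errors and a single class, these two ideas quickly give minimaxity of linear rules. To our knowledge, the martingale construction and the simultaneous comparison over all classes are new. The construction is related to martingales with prescribed modulus (Protter and Sharpe (1979), Émery (1989)). For Normal errors, doing well at a point was studied by Bickel (1983) and Brown, Low and Zhao (1997). Unlike Gauss–Markov theorems (e.g., Hansen (2022)), our result does not assume unbiasedness.

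## 2. Methodology and Main Results

### 2.1. Model and estimators

We observe
$$Y_i=g(x_i)+\epsilon_i,\qquad 1\le i\le n,$$
where the design points are fixed or conditioned upon. Let $\mathcal M$ be the set of laws of $(\epsilon_1,\dots,\epsilon_n)$ such that
$$E(\epsilon_i\mid\epsilon_1,\dots,\epsilon_{i-1})=0,\qquad E(\epsilon_i^2)=\sigma^2, \tag{2.1}$$
where $\sigma>0$. Let $\mathcal G$ be a nonempty convex set of functions with $\mathcal G=-\mathcal G$, and let $T$ be a linear functional on its span. For any estimator $\delta$, possibly randomised, and $C\ge0$, define
$$R(\delta,C)=\sup_{g\in C\mathcal G}\ \sup_{P\in\mathcal M}E\{\delta-T(g)\}^2 .$$
Thus $R(\delta,0)$ is the largest risk at the single function $g\equiv0$. Write $\|g\|^2=\sum_i g(x_i)^2$.

Errors satisfying (2.1) are uncorrelated. Hence, with $0\cdot\infty=0$, the linear estimator $\delta_w=\sum_iw_iY_i$ has
$$R(\delta_w,C)=\sigma^2|w|^2+C^2B(w)^2,\qquad B(w)=\sup_{g\in\mathcal G}\Big|T(g)-\sum_iw_ig(x_i)\Big|. \tag{2.2}$$

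### 2.2. Overview of theory

Consider the submodel $\{\theta g\}$, and let $W_k$ be the least-squares estimator of $\theta$ from the first $k$ observations. We prescribe $|W_1|\ge\dots\ge|W_n|$ and draw the signs backwards in time. If the magnitudes satisfy one martingale condition, the resulting errors satisfy (2.1).

This freedom lets a small signal imitate a large one for a random length of time. For any symmetric prior with two values of $|\theta|$, it can be used to make the posterior mean exactly linear. Linear estimators therefore cannot be beaten on any two classes $C_1\mathcal G$ and $C_2\mathcal G$. The efficient linear estimators form a one-parameter family, so Helly's theorem on the line extends the comparison to all $C$.

### 2.3. Theory for finite samples

**Theorem 2.1.** *In the setting of Section 2.1, for every estimator $\delta$ there is a non-random $w\in\mathbb R^n$ such that*
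$$R(\delta_w,C)\le R(\delta,C)\quad\text{for all }C\ge0 .$$
*Moreover, for every $C>0$,*
$$\inf_\delta R(\delta,C)=\min_wR(\delta_w,C)=\sup_{g\in C\mathcal G}\frac{T(g)^2}{1+\|g\|^2/\sigma^2}. \tag{2.3}$$

The vector $w$ satisfies $\sigma^2|w|^2\le R(\delta,0)$. So (2.2) and the Cauchy–Schwarz inequality give the following.

**Corollary.** *For every $\delta$, $C>0$ and $g\in\mathcal G$,*
$$R(\delta,C)\ge C^2\big\{|T(g)|-\sigma^{-1}R(\delta,0)^{1/2}\|g\|\big\}_+^2 . \tag{2.4}$$

### 2.4. Theory for Fan's class

Take $T(g)=g(x)$, and let $\mathcal G$ consist of the functions with
$$|g(u)-g(x)-g'(x)(u-x)|\le\tfrac12(u-x)^2\quad\text{for all }u .$$
Assume that for some $f>0$, every sequence $h\asymp n^{-1/5}$ and every continuous, compactly supported $\chi$,
$$(nh)^{-1}\sum_i\chi\{(x_i-x)/h\}\to f\int\chi . \tag{2.5}$$
This holds with $f=1$ if $x_i=i/n$ and $0<x<1$.

Let $\hat g_h$ be the local-linear estimator of $g(x)$ with bandwidth $h$ and kernel $K(u)=\frac34(1-u^2)_+$. It reproduces linear functions, and by (2.5) its weights are $\{1+o(1)\}(nfh)^{-1}K\{(x_i-x)/h\}$, uniformly in $i$. So for $h\asymp n^{-1/5}$, uniformly in $C\ge0$,
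$$R(\hat g_h,C)=\{1+o(1)\}\Big(\frac{3\sigma^2}{5nfh}+\frac{C^2h^4}{100}\Big). \tag{2.6}$$
For $C>0$ the bracket is smallest at $h_*=\{15\sigma^2/(C^2nf)\}^{1/5}$. Its value there is
$$R_n^*=\tfrac1{20}C^2h_*^4=\tfrac34\,15^{-1/5}C^{2/5}\{\sigma^2/(nf)\}^{4/5},$$
of which variance accounts for $\frac45R_n^*$.

**Theorem 2.2.** *Assume (2.5).*

*(a) If $R(\delta_n,C_0)=O(n^{-4/5})$ for some $C_0>0$, there are non-random $h_n\asymp n^{-1/5}$ such that $R(\hat g_{h_n},C)\le\{1+o(1)\}R(\delta_n,C)$, uniformly in $C\ge0$.*

*(b) For each $C>0$, $\inf_\delta R(\delta,C)\sim R(\hat g_{h_*},C)\sim R_n^*$.*

*(c) Fix $C>0$ and $0<\lambda\le1$. If $R(\delta_n,0)\le\{\lambda+o(1)\}\frac45R_n^*$, then*
$$\liminf_{n\to\infty}R(\delta_n,C)/R_n^*\ge(4\lambda+\lambda^{-4})/5 . \tag{2.7}$$
*The estimator $\hat g_{h_*/\lambda}$ meets the constraint and attains the bound.*

Part (b) does not depend on skewness or heavy tails. Let $\mathcal M_N$ comprise the laws in $\mathcal M$ under which each $\epsilon_i$, given its predecessors, is Normal with variance at most $5\sigma^2$.

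**Theorem 2.3.** *Under (2.5), Theorem 2.2(b) remains true when $\mathcal M$ is replaced by $\mathcal M_N$.*

### 2.5. Bandwidth choice

By Theorem 2.2(a), a rate-optimal empirical bandwidth selector adapts to an unknown curvature bound no better than some fixed bandwidth does.

Unknown order of smoothness is equally costly. Assume (2.5) and $R(\delta_n,0)=O(n^{-4/5})$. Apply (2.4) to the Lipschitz class, with $g(u)=(h-|u-x|)_+$ and $h$ a small multiple of $n^{-1/5}$. The maximum risk over that class is then at least of order $n^{-2/5}$, which is the rate obtained by leaving the bandwidth at $n^{-1/5}$. For independent Normal errors, Lepskii's method gives $(n^{-1}\log n)^{2/3}$ under the same constraint.

Up to constants, the trade-off in (2.6) persists when the error law is stationary and known.

**Theorem 2.4.** *Let $x_i=i/n$, $0<x<1$, $C>0$, and let $\mathcal G$ be Fan's class. There are $c,c'>0$ with the following property. For all large $n$ and each integer $m\in[c'n^{4/5},cn]$, there is a stationary ergodic sequence satisfying (2.1) under which every estimator of $g(x)$ has either risk at least $c/m$ at $g\equiv0$, or maximum risk at least $c(m/n)^4$ over $C\mathcal G$.*

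### 2.6. Average squared error and error-dependent thresholds

In this section $x_i=i/n$ and the loss is $n^{-1}\|\hat g-g\|^2$. For $2\le p<\infty$, let $\mathcal M_p$ be the set of martingale-difference laws with $E|\epsilon_i|^p\le\sigma^p$ for all $i$.

Let $1\le q<2$, $s\ge1/q$ and $\nu=s-1/q$. Let $\mathcal I_j$ be the partition of $(0,1]$ into $2^j$ equal intervals. Write $e_I(g)$ for the uniform distance on $I$ from $g$ to the polynomials of degree at most $D$. Fix a smooth $\varphi$ supported in $(0,1)$, with $0\le\varphi\le1$ and $\varphi=1$ on $[\frac14,\frac34]$. Say that $\mathcal G$ has *type* $(s,q)$ if, for some $D\ge0$ and $L,c_0>0$:

(G$_1$) Each $g\in\mathcal G$ has $|g|\le L$ and $\{\sum_{I\in\mathcal I_j}e_I(g)^q\}^{1/q}\le L2^{-j\nu}$ for all $j$.

(G$_2$) $\mathcal G$ contains $c_0h^\nu k^{-1/q}\sum_{l=1}^k\omega_l\,\varphi\{(\cdot-u_l)/h\}$ whenever $|\omega_l|\le1$ and the intervals $(u_l,u_l+h)\subset(0,1)$ are disjoint.

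For integer $s$, the Sobolev ball $\{|g|\le L,\ \int_0^1|g^{(s)}|^q\le L^q\}$ has type $(s,q)$. Indeed, Taylor's formula gives $e_I(g)^q\le|I|^{\nu q}\int_I|g^{(s)}|^q$ with $D=s-1$, and (G$_2$) follows by scaling. The functions with supremum and total variation at most $L$ form a class of type $(1,1)$. Put
$$\gamma=\frac{1-1/p}{\nu+1},\qquad r_n=n^{-2s/(2s+1)}+n^{-\gamma(2\nu+1)} .$$

Our estimator is defined as follows. Let $\mathcal V_j\subset\mathbb R^n$ consist of the vectors that are polynomials of degree at most $D$ in $x_i$ on each $I\in\mathcal I_j$. As in Alpert (1993), choose an orthonormal basis $\Psi_j$ of $\mathcal V_{j+1}\ominus\mathcal V_j$, each of whose members is supported in one $I\in\mathcal I_j$. Take $2^{j_0}\asymp n^{1/(2s+1)}$ and $2^{j_1}\asymp n^\gamma$. Since $q<2$, we have $j_0<j_1$ for large $n$. With $m_j=n2^{-j}$, put
$$A_j=m_j^{1/2}2^{-j\nu},\qquad B_j=n^{1/p}m_j^{-1/2},\qquad t_j=\max\{1+j-j_0,\ (B_j^p/A_j^q)^{1/(p-q)}\}.$$
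Let $\hat\epsilon_i=Y_i-\tilde g(x_i)$ be the residuals from any pilot estimator with $|\tilde g|\le L$. For $\psi\in\Psi_j$ define
$$\tau_\psi=t_j\Big(2\sum_i\psi_i^2\hat\epsilon_i^2+8L^2+2\Big),\qquad \hat\theta_\psi=\operatorname{sgn}(\psi\cdot Y)\,(|\psi\cdot Y|-\tau_\psi)_+ .$$
Let $\hat g$ be the projection of $Y$ on $\mathcal V_{j_0}$, plus $\sum_{j_0\le j<j_1}\sum_{\psi\in\Psi_j}\hat\theta_\psi\psi$. This estimator smooths more heavily where residuals are large.

**Theorem 2.5.** *Let $\mathcal G$ have type $(s,q)$ and let $2\le p<\infty$. There are $c,c'>0$ such that the following hold for all large $n$.*

*(a) The risk of $\hat g$ is at most $c'r_n$, uniformly over $\mathcal G$ and $\mathcal M_p$. If $p=2$, the same is true of the projection of $Y$ on $\mathcal V_{j_1}$, which is linear.*

*(b) For some stationary ergodic law in $\mathcal M_p$, depending on $n$, every estimator has maximum risk at least $cr_n$ over $\mathcal G$, even if that law is known.*

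*(c) There is one stationary ergodic law in $\mathcal M_p$, not depending on $n$, for which the same holds with the bound $cr_n(\log n)^{-4}$.*

For total variation, $r_n=n^{-2/3}+n^{-1+1/p}$. The second exponent occurs in Han and Wellner's (2019) analysis of least squares with independent heavy-tailed errors; see also Averkamp and Houdré (2003) on thresholding. Those are limitations of particular methods, whereas (b) applies to all methods. The errors used for (b) are versions of Blanchard's (1979) rational bubbles. That martingale differences can have polynomially large deviations is known from Lesigne and Volný (2001).

### 2.7. Generalisations and limitations

The proof of Theorem 2.1 uses only the linearity of $g\mapsto(g(x_1),\dots,g(x_n))$. It therefore covers derivatives, multivariate designs and linear inverse problems. After a linear transformation of the data, it also covers known unequal variances, and errors obtained from (2.1) through a known invertible matrix.

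The exact results take a supremum over error laws that may be non-stationary and may vary with $g$ and $n$. They do not contradict gains established for independent errors. We do not determine the exact minimax constant for independent Normal errors.

## 3. Numerical Properties

The trade-off (2.7) needs no simulation. The table evaluates it at the variance factors that Cheng and Hall obtained for independent Uniform, Normal and double-exponential errors, and at $\frac12$.

| Variance factor $\lambda$ at $g\equiv0$ | 0.842 | 0.757 | 0.650 | 0.500 |
|---|---|---|---|---|
| Least maximum risk, relative to $R_n^*$ | 1.07 | 1.21 | 1.64 | 3.60 |

A 24% reduction at $g\equiv0$, if guaranteed throughout $\mathcal M$, therefore raises maximum risk by at least 21%.

In Theorem 2.5, the exponent for total variation rises from $\frac12$ at $p=2$ to its Normal-theory value $\frac23$ at $p=3$. For $(s,q)=(2,1)$ it rises from $\frac34$ at $p=2$ to $\frac45$ at $p=15/7$.

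## Appendix

### A.1. Proof of Theorem 2.1

**Lemma A.1.** *Let $\theta\in\mathbb R$ and $0=t_0<t_1<\dots<t_n$. Let $N=(N_1,\dots,N_n)$ be a nonnegative martingale with mean 1, taking finitely many values, such that $N_k/t_k$ is nonincreasing. Put*
$$a_k=(\theta^2+N_k/t_k)^{1/2},\qquad W_{n+1}=\theta .$$
*Given $N$, generate $W_n,\dots,W_1$ as a Markov chain in which $W_k=\pm a_k$ has conditional mean $W_{k+1}$. Then $t_k(W_k-\theta)$, $1\le k\le n$, is a martingale with mean 0 and second moment $t_k$.*

**Proof.** The chain exists because $|W_{k+1}|\le a_k$. Condition on $N$. Then $W_k$ has mean $\theta$ and variance $N_k/t_k$, and for $k<n$,
$$\operatorname{cov}(W_k,W_{k+1}\mid N)=\operatorname{var}(W_{k+1}\mid N)=N_{k+1}/t_{k+1}.$$
By the Markov property, $E(W_{k+1}\mid W_1,\dots,W_k,N)$ is a function of $(W_k,N)$. Since $W_k$ takes at most two values given $N$, this function is affine in $W_k$ and equals the linear regression. So, when $N_k>0$,
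$$E\{t_{k+1}(W_{k+1}-\theta)\mid W_1,\dots,W_k,N\}=t_k(W_k-\theta)\,N_{k+1}/N_k . \tag{A.1}$$
When $N_k=0$ we have $W_k=W_{k+1}=\theta$.

The conditional law of $(W_1,\dots,W_k)$ given $N$ depends only on $N_1,\dots,N_k$, because $W_k=\pm a_k$ has mean $\theta$. Hence
$$E(N_{k+1}\mid W_1,\dots,W_k,N_1,\dots,N_k)=N_k ,$$
and (A.1) gives the martingale property. The second moment is $t_k^2E(N_k/t_k)=t_k$. ∎

**Lemma A.2.** *Fix a function $g$, numbers $0\le C_1<C_2$ and $0<\alpha\le1$, and put $\Gamma=(1-\alpha)C_1^2+\alpha C_2^2$. Give $\theta$ the symmetric prior with $P(|\theta|=C_2)=\alpha$ and $P(|\theta|=C_1)=1-\alpha$. There are error laws $P_\theta\in\mathcal M$ such that, with regression function $\theta g$, the Bayes risk for estimating $\theta$ is $\Gamma/(1+\Gamma\|g\|^2/\sigma^2)$.*

**Proof.** Put $v_i=g(x_i)$. Where $v_i=0$, use $\mathrm N(0,\sigma^2)$ errors independent of everything else. These observations are uninformative, and the case $\|g\|=0$ is trivial. So assume that all $v_i\ne0$, and put
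$$t_k=\sigma^{-2}\sum_{i\le k}v_i^2,\qquad d=C_2^2-C_1^2,\qquad \kappa=C_1^2/\Gamma\in[0,1).$$

If $|\theta|=C_2$, take $N_k\equiv1$. If $|\theta|=C_1$, let $\zeta\in\{1,\dots,n+1\}$ have
$$P(\zeta>k)=\pi_k=\frac{1-\kappa}{1-\kappa+dt_k},\qquad 0\le k\le n,$$
and take $N_k=1+dt_k$ for $k<\zeta$ and $N_k=\kappa$ for $k\ge\zeta$. Then $N_k=\kappa+(1-\kappa)I(\zeta>k)/\pi_k$ is a martingale with mean 1, and $N_k/t_k$ is nonincreasing.

Construct $W$ by Lemma A.1 and, with $t_0W_0=0$, set
$$Y_k=\sigma^2(t_kW_k-t_{k-1}W_{k-1})/v_k .$$
The error $Y_k-\theta v_k$ is $\sigma^2/v_k$ times the $k$th increment of $t_k(W_k-\theta)$. The errors are therefore martingale differences, with variance $\sigma^4(t_k-t_{k-1})/v_k^2=\sigma^2$.

Observing $Y$ is equivalent to observing $W_1,\dots,W_n$, which determine $a=(a_1,\dots,a_n)$. The law of $a$ depends on $\theta$ only through $|\theta|$, so $\theta$ is symmetric given $a$. Given $(\theta,a)$ with $a_n>0$, the value $W_n=w$ has probability $\frac12(1+\theta/w)$. Given also $W_n$, the law of the earlier $W_k$ does not involve $\theta$. Hence
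$$E(\theta\mid Y)=E(\theta^2\mid a)/W_n\quad\text{if }a_n>0, \tag{A.2}$$
while $\theta=W_n=0$ if $a_n=0$.

Put $A=\Gamma t_n/(1+\Gamma t_n)$. We claim that $E(\theta^2\mid a)=Aa_n^2$. If $|\theta|=C_2$ or $\zeta>n$, then $a$ equals the fixed sequence $a^*_k=(C_2^2+1/t_k)^{1/2}$. So on the event $a\ne a^*$,
$$\theta^2=C_1^2,\qquad a_n^2=C_1^2+\kappa/t_n=C_1^2/A ,$$
and the claim holds there. Also $E(a_n^2)=\Gamma+1/t_n$, so $E(\theta^2-Aa_n^2)=0$. The claim therefore holds at the one remaining value $a=a^*$.

By (A.2), $E(\theta\mid Y)=AW_n$. The Bayes risk is $\Gamma-A^2(\Gamma+1/t_n)=\Gamma/(1+\Gamma t_n)$. ∎

The next lemma is known (Ibragimov and Khas'minskii (1985), Donoho (1994)). We include a proof that needs no closure assumptions.

**Lemma A.3.** *For $\Gamma>0$, let $\Lambda(\Gamma)=\sup_{g\in\mathcal G}\Gamma T(g)^2/(1+\Gamma\|g\|^2/\sigma^2)$. There is a $w$ with $\sigma^2|w|^2+\Gamma B(w)^2\le\Lambda(\Gamma)$.*

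**Proof.** Assume $\Lambda=\Lambda(\Gamma)<\infty$, and write $\mathbf g=(g(x_1),\dots,g(x_n))$. The points
$$(z,y)=\big(\Gamma^{1/2}\mu T(g),\ \Gamma^{1/2}\mu\mathbf g-\sigma u\big),\qquad g\in\mathcal G,\ \mu\ge0,\ u\in\mathbb R^n,\ \mu^2+|u|^2\le1,$$
form a convex set whose projection on $y$ contains a neighbourhood of 0. If $y=0$ then $\mu^2\le(1+\Gamma\|g\|^2/\sigma^2)^{-1}$, so $z\le\Lambda^{1/2}$.

The supremum of $z$ for given $y$ is thus a concave function that is finite at the interior point 0 of its domain. A supergradient $w$ there satisfies $z-w\cdot y\le\Lambda^{1/2}$ throughout the set. The supremum of $z-w\cdot y$ over the set is $\{\Gamma B(w)^2+\sigma^2|w|^2\}^{1/2}$. ∎

We now prove the theorem. Since $T(\theta g)=\theta T(g)$, Lemmas A.2 and A.3 give, for every $\delta$,
$$(1-\alpha)R(\delta,C_1)+\alpha R(\delta,C_2)\ \ge\ \Lambda(\Gamma)\ \ge\ \min_w\{\sigma^2|w|^2+\Gamma B(w)^2\}. \tag{A.3}$$
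Taking $\alpha=1$ proves (2.3).

If $R(\delta,C)=\infty$ for all $C>0$, take $w=0$. Otherwise, for $z\ge0$ let
$$b(z)=\min\{B(w):\sigma|w|\le z\}\in[0,\infty],\qquad \phi_C(z)=z^2+C^2b(z)^2 .$$
Since $B$ is convex and lower semicontinuous, the minimum is attained, and $b$ and $\phi_C$ have the same two properties. For each $C$ with $R(\delta,C)<\infty$, the set
$$J_C=\{z\ge0:\phi_C(z)\le R(\delta,C)\}$$
is therefore a compact interval, possibly empty.

Suppose $J_{C_1}\cap J_{C_2}=\emptyset$ for two such values $C_1<C_2$. Consider
$$U=\{(y_1,y_2)\in\mathbb R^2:\ y_1\ge\phi_{C_1}(z),\ y_2\ge\phi_{C_2}(z)\text{ for some }z\ge0\}.$$
This set is closed and convex, and it is nonempty by (A.3). It omits the point $(R(\delta,C_1),R(\delta,C_2))$. Because $U$ is closed under increasing either coordinate, strict separation gives an $\alpha\in[0,1]$ with
$$\inf_U\{(1-\alpha)y_1+\alpha y_2\}>(1-\alpha)R(\delta,C_1)+\alpha R(\delta,C_2).$$
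If $\alpha=0$, the inequality persists for small positive $\alpha$, because $y_2\ge0$ on $U$. So we may take $\alpha>0$. The left side is then $\min_w\{\sigma^2|w|^2+\Gamma B(w)^2\}$, contradicting (A.3).

Thus the compact intervals $J_C$ meet pairwise, and so they have a common point $z$. Any $w$ attaining $b(z)$ has the required property. ∎

### A.2. Proof of Theorem 2.2

For (a), let $w_n$ be given by Theorem 2.1, and put $z_n=\sigma|w_n|$ and $b_n=B(w_n)$. Both are $O(n^{-2/5})$. Define $h_n\in(0,\infty]$ by $z_n^2=3\sigma^2/(5nfh_n)$. Then $n^{1/5}h_n$ is bounded away from 0.

The function $g_h(u)=\frac12\{h^2-(u-x)^2\}_+$ lies in $\mathcal G$. For $h\asymp n^{-1/5}$, (2.5) gives $\|g_h\|^2\sim\frac4{15}nfh^5$, and so
$$b_n\ge g_h(x)-|w_n|\,\|g_h\|=h^2\Big[\tfrac12-\{\tfrac25+o(1)\}(h/h_n)^{1/2}\Big]. \tag{A.4}$$
If $n^{1/5}h_n\to\infty$ along a subsequence, taking $h$ to be an arbitrarily large multiple of $n^{-1/5}$ contradicts $b_n=O(n^{-2/5})$. Hence $h_n\asymp n^{-1/5}$. Now (A.4) with $h=h_n$ gives $b_n\ge\{1+o(1)\}h_n^2/10$. Comparing (2.2) with (2.6) proves (a).

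By (2.6), the bandwidth $h_*/\lambda'$ gives risk asymptotic to $\frac45\lambda'R_n^*$ at zero, and maximum risk asymptotic to $\frac15(4\lambda'+\lambda'^{-4})R_n^*$. The last factor decreases on $(0,1]$ and is least at $\lambda'=1$. Parts (b) and (c) follow by applying (a) along any subsequence on which $R(\delta_n,C)/R_n^*$ is bounded. ∎

### A.3. Proof of Theorem 2.3

Only the lower bound needs proof. Put $v_k=Cg_{h_*}(x_k)$, so that $\max_k|v_k|\to0$ and $\sum_kv_k^2/\sigma^2\to4$. Let $S=\pm1$ be a fair sign, independent of independent standard Normals $Z_k$. Fix $\eta>0$. Starting from $M_0=0$ and $V_0=1$, define recursively
$$\sigma_k^2=\sigma^2\,\frac{1-M_{k-1}^2+\eta}{V_{k-1}+\eta},\qquad Y_k=Sv_k+\sigma_kZ_k,$$
$$M_k=E(S\mid Y_1,\dots,Y_k),\qquad V_k=E(1-M_k^2).$$
By induction, $M_k$ is odd in the data and $(S,Y)$ has the law of $(-S,-Y)$. So $E(\sigma_k^2\mid S)=\sigma^2$, and for either value of $S$ the errors are conditionally Normal and satisfy (2.1).

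Let $f_\pm$ be the $\mathrm N(\pm v_k,\sigma_k^2)$ densities and $p_\pm=\frac12(1\pm M_{k-1})$. By Bayes' formula and the convexity of $1/y$,
$$\operatorname{var}(M_k\mid Y_1,\dots,Y_{k-1})=\frac{(1-M_{k-1}^2)^2}4\int\frac{(f_+-f_-)^2}{p_+f_++p_-f_-}\le\frac{(1-M_{k-1}^2)^2}4\big(e^{4v_k^2/\sigma_k^2}-1\big).$$
Since $\sigma_k^2\ge\sigma^2\eta/(1+\eta)$, it follows that, uniformly in $k$,
$$0\le V_{k-1}-V_k\le\{1+o(1)\}V_{k-1}(V_{k-1}+\eta)\,v_k^2/\sigma^2 .$$
In particular $V_k/V_{k-1}\to1$ uniformly, and
$$\frac{1+\eta/V_k}{1+\eta/V_{k-1}}=1+\frac{\eta(V_{k-1}-V_k)}{V_k(V_{k-1}+\eta)}\le1+\{1+o(1)\}\,\eta v_k^2/\sigma^2 .$$
Multiplying these inequalities gives $1+\eta/V_k\le(1+\eta)e^{4\eta+o(1)}$ for all $k\le n$. Hence, for large $n$,
$$\frac{\sigma_k^2}{\sigma^2}\le\frac{1+\eta}{V_{k-1}+\eta}\le\frac{1+\eta-e^{-4\eta-o(1)}}{\eta}<5 ,$$
so both error laws lie in $\mathcal M_N$.

The Bayes risk for the value at $x$ of the regression function $SCg_{h_*}$ is $\frac14C^2h_*^4V_n=5V_nR_n^*$. We have $\liminf V_n\ge\eta/\{(1+\eta)e^{4\eta}-1\}$, which tends to $\frac15$ as $\eta\to0$. ∎

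### A.4. Proof of Theorem 2.4

We first construct an error process with parameters $m\ge2$, $H>0$ and $0<\rho<1$. Put $v_k=H\varphi(k/m)$. Consider the stationary Markov chain with the following states.

- An *idle* state has value 0. It moves to state 0 with probability $\rho$ and otherwise stays idle.
- State $k\in\{0,\dots,m\}$ has value $v_k$. For $k<m$ it moves to $k+1$ with probability $1-1/m$, and to $(k+1)^*$ with probability $1/m$. State $m$ moves to idle.
- State $k^*$, for $1\le k\le m$, has value $-(m-1)v_k$ and moves to idle.

Let $\epsilon_i$ be the value of the state at time $i$. Since $v_0=0$, the next value has mean zero from every state, so the $\epsilon_i$ are martingale differences. The chain is irreducible and aperiodic, hence mixing. Each state $k$ has stationary probability at most $\rho$, and each state $k^*$ at most $\rho/m$. Therefore
$$P(\text{idle})\ge1-(m+2)\rho,\qquad E|\epsilon_i|^p\le2\rho(mH)^p . \tag{A.5}$$

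For an integer $u$ with $2\le u\le n-m-1$, let $g_u(y)=H\varphi\{(ny-u)/m\}$. We use the following fact.

(P) Take a path that is idle at times $u-1,\dots,u+m+1$, and replace its states at times $u,\dots,u+m$ by $0,\dots,m$. This multiplies its probability by at least $\rho(1-1/m)^m\ge\rho/4$. The new path with regression function 0 produces the same data as the old path with regression function $g_u$.

Adding an independent noise sequence cannot invalidate a lower bound, since it may be regarded as randomisation by the estimator. So we may add independent Normal noise to raise the variance to $\sigma^2$.

Now take $H=c_1(m/n)^2$ with $c_1=C/\sup|\varphi''|$, so that $g_u\in C\mathcal G$. Take $\rho=\sigma^2/(2m^2H^2)$, so that $E\epsilon_i^2\le\sigma^2$. If $c'$ is large, then $(m+2)\rho\le\frac14$, and the idle event in (P) has probability at least $\frac12$. If $c$ is small, at least $m/3$ admissible $u$ satisfy $\frac14\le(nx-u)/m\le\frac34$. For these, $g_u(x)=H$.

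Suppose the maximum risk of $\delta$ is at most $H^2/16$. Under each such $g_u$ we have $P(\delta<H/2)\le\frac14$. So with probability at least $\frac14$, the idle event occurs and $\delta\ge H/2$. The new paths in (P) for different $u$ are distinct, since their states at time $\lfloor nx\rfloor$ differ. The risk at $g\equiv0$ is therefore at least
$$\frac m3\cdot\frac\rho4\cdot\frac14\cdot\frac{H^2}4=\frac{\sigma^2}{384\,m}.\qquad∎$$

### A.5. Proof of Theorem 2.5

Below, $\lesssim$ hides constants that do not depend on $n$, $g$ or the error law. The upper bound rests on a self-normalised inequality, in the spirit of de la Peña, Klass and Lai (2004), that uses only unconditional moments.

**Lemma A.4.** *Let $\xi_i$ be finitely many martingale differences, $Z=\sum\xi_i$ and $Q=\sum\xi_i^2$. For $p\ge2$ and $t\ge1$,*
$$E\{|Z|-t(Q+2)\}_+^2\le K_p\Big(e^{-t^2}+t^{2-p}\sum_iE|\xi_i|^p\Big),$$
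*where $K_p$ depends only on $p$.*

**Proof.** Let $F(u)=e^u$ for $u\le0$ and $F(u)=(1+u/p)^p$ for $u>0$. Then $F'$ is absolutely continuous and $0\le F''\le F'$. We claim that, for all $u$ and $y$,
$$F(u+y-y^2)\le F(u)+F'(u)y+K'_p|y|^p . \tag{A.6}$$
Put $b=4p(3/2)^p$. There are three cases.

*Case $|y|\le\frac15$.* We have $y-y^2\le\frac14$, and $F''\le e^{1/4}F'(u)$ to the left of $u+\frac14$. The Taylor remainder is at most $\frac12(1.2y)^2e^{1/4}F'(u)\le y^2F'(u)$. This proves (A.6) without its last term.

*Case $|y|>\frac15$ and $u\le b|y|$.* Both $F(u+y-y^2)\le F(b|y|+\frac14)$ and $F'(u)|y|\le F'(b|y|)|y|$ are bounded by constant multiples of $|y|^p$.

*Case $|y|>\frac15$ and $u>b|y|$.* Here $F(u+y-y^2)\le F(u+y-|y|/5)$, and the latter argument lies in $[u/2,3u/2]$. On that interval $F''\le bF'(u)/(4u)$. The Taylor remainder is at most $\frac12(1.2y)^2bF'(u)/(4u)\le|y|F'(u)/5$. Again (A.6) holds without its last term.

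Apply (A.6) successively with $y=t\xi_i$, starting from $u=-t^2$. Each step raises $u$ by at most $\frac14$, so $F'(u)$ is bounded and the linear terms have mean zero. Hence
$$EF\{t(Z-tQ-t)\}\le e^{-t^2}+K_p't^p\sum_iE|\xi_i|^p .$$
Now use $F(u)\ge(u_+/p)^p$ and $(y-t)_+^2\le t^{2-p}y_+^p$, and repeat the argument for $-Z$. ∎

**Proof of (a).** For $j\le j_1$ we have $m_j\gtrsim n^{1/p}$. A polynomial of degree at most $D$ on $M$ equispaced points has maximum square at most a constant times its mean square. This follows by comparison with the integral for large $M$, and is trivial for bounded $M$. So each $\psi\in\Psi_j$ satisfies $\max_i|\psi_i|\lesssim m_j^{-1/2}$.

Each interval $I\in\mathcal I_j$ supports at most $D+1$ members of $\Psi_j$, and they annihilate polynomials of degree at most $D$ on $I$. Thus $\theta_\psi=\sum_i\psi_ig(x_i)$ satisfies $|\theta_\psi|\lesssim m_j^{1/2}e_I(g)$. By (G$_1$) and $q<2$,
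$$\sum_{\psi\in\Psi_j}|\theta_\psi|^q\lesssim A_j^q,\qquad \operatorname{dist}(g,\mathcal V_{j_1})^2\lesssim A_{j_1}^2\asymp n^{1-\gamma(2\nu+1)} . \tag{A.7}$$
The projection of the errors on $\mathcal V_j$ has mean squared norm $\lesssim2^j$. When $p=2$ we have $2^{j_1}\asymp A_{j_1}^2$, which proves the assertion about the linear estimator.

For $\psi\in\Psi_j$, put $\xi_i=\psi_i\epsilon_i$ and define $Z$ and $Q$ as in Lemma A.4. Since $|\hat\epsilon_i-\epsilon_i|\le2L$,
$$t_j(Q+2)\le\tau_\psi\lesssim t_j(Q+1),\qquad\text{so that}\quad E\tau_\psi\lesssim t_j .$$
If $|Z|\le\tau_\psi$, then $\hat\theta_\psi$ lies between 0 and $\theta_\psi$, and within $2\tau_\psi$ of $\theta_\psi$. Soft thresholding is 1-Lipschitz, so in general
$$|\hat\theta_\psi-\theta_\psi|\le\min(|\theta_\psi|,2\tau_\psi)+(|Z|-\tau_\psi)_+ .$$
The square of the first term is at most $|\theta_\psi|^q(2\tau_\psi)^{2-q}$, and $0<2-q\le1$. Also $\sum_iE|\xi_i|^p\lesssim m_j^{1-p/2}=2^{-j}B_j^p$. By Jensen's inequality, (A.7) and Lemma A.4,
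$$\sum_{\psi\in\Psi_j}E(\hat\theta_\psi-\theta_\psi)^2\lesssim A_j^qt_j^{2-q}+2^je^{-t_j^2}+B_j^pt_j^{2-p}.$$
By the definition of $t_j$, the right side is
$$\lesssim A_j^q(1+j-j_0)^{2-q}+2^je^{-(1+j-j_0)^2}+D_j,\qquad D_j=A_j^q(B_j^p/A_j^q)^{(2-q)/(p-q)} .$$

The sequence $A_j^q$ decreases geometrically from $A_{j_0}^q\asymp2^{j_0}$. So the first two terms sum over $j\ge j_0$ to $O(2^{j_0})$.

The sequence $D_j$ is geometric, with ratio independent of $n$, and
$$D_{j_1}\asymp A_{j_1}^2,\qquad D_{j_0}\asymp2^{j_0}m_{j_0}^{-(p/2-1)(2-q)/(p-q)} .$$
If the ratio exceeds 1, as it does when $p=2$, then $\sum_{j_0\le j<j_1}D_j\lesssim A_{j_1}^2$. Otherwise $p>2$, and the sum is $\lesssim D_{j_0}\log n\lesssim2^{j_0}$.

Adding the contributions of $\mathcal V_{j_0}$ and of $\mathcal V_{j_1}^\perp$ gives $E\|\hat g-g\|^2\lesssim2^{j_0}+A_{j_1}^2\asymp nr_n$.

**Proof of (b).** The first term of $r_n$ is classical. Take independent Normal errors in $\mathcal M_p$. In (G$_2$) take $k\asymp n^{1/(2s+1)}$, $h=1/k$ and independent fair signs $\omega_l$. Each bump has norm $\asymp1$, and so contributes a Bayes risk bounded away from zero. The total, divided by $n$, is $\gtrsim k/n\asymp n^{-2s/(2s+1)}$.

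For the second term, let $n'=2^l$ satisfy $n\le n'<2n$. Use the chain of Section A.4 with
$$m=\lceil n'^{\,1-\gamma}\rceil,\qquad H=c_1(m/n')^\nu,\qquad \rho=1/n' .$$
Then $mH\le2^{1+\nu}c_1n'^{\,1/p}$. For small $c_1$, (A.5) shows that the law is in $\mathcal M_p$, and (G$_2$) shows that 0 and all $g_u$ lie in $\mathcal G$.

The chain is idle at all times $1,\dots,n$ with probability at least some $c_2>0$. So the data equal $(g_u(x_i))_{i\le n}$ with probability at least $c_2$ under $g_u$. By (P), they do so with probability at least $c_2/(8n)$ under $g\equiv0$, and these events are disjoint as $u$ varies.

By convexity we may assume that the estimator is non-randomised. Let $\delta_u$ be its value at these data. For large $n$ there are at least $n/2$ admissible $u$. The risk at 0 plus the average risk at the $g_u$ is therefore
$$\gtrsim\operatorname{ave}_u\,n^{-1}\big(\|\delta_u\|^2+\|\delta_u-g_u\|^2\big)\ge\operatorname{ave}_u\frac{\|g_u\|^2}{2n}\gtrsim\frac{mH^2}n\asymp n^{-\gamma(2\nu+1)} .$$
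Whichever of the two error laws corresponds to the larger term proves (b).

**Proof of (c).** Let $\epsilon^{(l)}$, for $l\ge l_0$ with $l_0$ large, be the chains just used. Let $\epsilon^{(0)}$ be the Normal sequence, and take all these sequences independent. Put
$$\epsilon_i=\tfrac13\Big(\epsilon_i^{(0)}+\sum_{l\ge l_0}l^{-2}\epsilon_i^{(l)}\Big).$$
The series converges in $L_p$, and $E|\epsilon_i|^p\le\sigma^p$. The sum is a martingale difference sequence for the joint filtration. It is a factor of a product of mixing sequences, so it is stationary and ergodic.

Given $n$, regard all components but one as randomisation by the estimator. The first argument in (b) is unchanged apart from constants. The second applies with $H$ replaced by $H/(3l^2)$, where $l\asymp\log n$. ∎
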